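# Exact Parameter Conditions in Weak Convergence Theorems for Equilibrium Problems and Countable Families of Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

We study the iteration that alternates the resolvent of a monotone equilibrium problem, with parameter $r_n$, and a Mann step for the $n$th member of a family of $\kappa$-strict pseudocontractions satisfying the conditions of Aoyama, Kimura, Takahashi, and Toyoda. For Mann weights in a compact subset of $(\kappa,1)$, we find all positive sequences $\{r_n\}$ that guarantee weak convergence to a common solution when one exists. For a constant Mann weight and $r_n\in(0,1]$ with $|r_{n+1}-r_n|=O(r_n/n)$, we also find the exact condition when a bound on the variation of the family is prescribed. For variation $O(n^{-\beta})$ with $0\le\beta\le3/2$, the critical decay is $r_n=n^{-\beta/6}$.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $\kappa\in[0,1)$ is fixed. A mapping $T:C\to C$ is a *$\kappa$-strict pseudocontraction* if

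$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\quad\forall x,y\in C.$$

Its fixed point set is $F(T)$. For $f:C\times C\to\mathbb R$, the solution set of the equilibrium problem [1] is

$$\mathrm{EP}(f)=\{z\in C: f(z,y)\ge0\ \ \forall y\in C\}.$$

By a *problem* we mean a choice of $H$, $C$, a bifunction $f$ satisfying (A1)–(A4) of Section 2, and $\kappa$-strict pseudocontractions $T_n:C\to C$ with two properties. First, as in Aoyama et al. [2],

$$\sum_{n=1}^\infty\sup_{x\in B}\|T_{n+1}x-T_nx\|<\infty\quad\text{for every bounded }B\subset C.\tag{1.1}$$

Second, the limit $T=\lim T_n$ satisfies $F(T)=\bigcap_nF(T_n)$ and $\Omega:=F(T)\cap\mathrm{EP}(f)\ne\emptyset$. Given $x_1\in C$, define $z_n\in C$ and $x_{n+1}$ by

$$\begin{gathered}f(z_n,y)+\frac1{r_n}\langle y-z_n,z_n-x_n\rangle\ge0\quad\forall y\in C,\\ x_{n+1}=\alpha_nz_n+(1-\alpha_n)T_nz_n.\end{gathered}\tag{1.2}$$

We always assume that $r_n>0$ and that $\kappa+\delta\le\alpha_n\le1-\delta$ for some $\delta>0$.

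Tada and Takahashi [3] proved weak convergence of (1.2) for one nonexpansive mapping, Ceng et al. [4] for one strict pseudocontraction, and Chen, Shen, and Cui [5] for a countable family. All three assume $\liminf r_n>0$, and [5] also assumes $\sum|r_{n+1}-r_n|<\infty$. Much less is needed when $T_n=I$: by Brézis and Lions [6], $\sum r_n^2=\infty$ is enough.

Vanishing parameters have been studied for related methods. Boţ and Csetnek [7] take $\{r_n\}\in\ell^2\setminus\ell^1$ in a penalty scheme and, under a further summability hypothesis, obtain convergence of averages to a solution of a hierarchical problem. A continuous-time theory is given in [8]. The recent paper [9] allows $r_n\to0$ in a viscosity scheme with one mapping, under conditions that compare $r_n$ with the viscosity weights.

In this paper we determine which parameters make (1.2) converge for countable families. There are two main results.

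**Arbitrary families (Theorems 3.2 and 4.1).** Fix $\{\alpha_n\}$ and $\{r_n\}$. The iteration converges weakly to a point of $\Omega$, for every problem and every $x_1$, if and only if

> **(R)** $\sum r_n=\infty$, and there are $c,L>0$ such that $\sum_{n\in I}r_n\le L$ for every finite interval $I$ of integers on which $r_n<c$.

For example, one may take $r_n=1$ at the powers of two and $r_n=1/n$ elsewhere. No sequence tending to zero satisfies (R), however slowly it decays.

**Families with prescribed variation (Theorems 3.4 and 4.3).** Suppose that

$$\alpha_n\equiv\alpha,\qquad 0<r_n\le1,\qquad|r_{n+1}-r_n|\le Mr_n/n\tag{1.3}$$

for some $M$. Let $\{\varepsilon_n\}\subset[0,1]$ be any sequence, and consider the problems such that, for every bounded $B\subset C$, there is $K_B$ with

$$\sup_{x\in B}\|T_{n+1}x-T_nx\|\le K_B\,\varepsilon_n\quad\forall n.\tag{1.4}$$

The iteration converges weakly to a point of $\Omega$, for all these problems and every $x_1$, if and only if

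> **(S)** $\displaystyle\inf_n nr_n^4>0\quad\text{and}\quad\sup_n\ \frac1{r_n^2}\sum_{n\le j\le n+r_n^{-4}}\varepsilon_j<\infty.$

The second half of (S) measures the effect of the family: it may move by at most $O(r_n^2)$ during $r_n^{-4}$ steps. For power sequences that satisfy the first half, this is the sixth-power law $\varepsilon_n=O(r_n^6)$.

Our counterexamples use two earlier ideas. Genel and Lindenstrauss [10] prescribed an orbit and then extended the mapping, and Hundal [11] led an orbit slowly through infinitely many orthogonal directions. Those orbits converge weakly, whereas ours return infinitely often to one fixed direction. The compression of a rotation by repeated projections in Theorem 4.1 is familiar from quantum Zeno dynamics [12].

## 2. Preliminaries

The conditions on the bifunction are the usual ones:

(A1) $f(x,x)=0$ for $x\in C$;

(A2) $f(x,y)+f(y,x)\le0$ for $x,y\in C$;

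(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for $x,y,z\in C$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

We write $\rightharpoonup$ for weak convergence and $W$ for the set of weak cluster points of $\{x_n\}$.

**Lemma 2.1** (see [1, 13]). *For $r>0$ and $x\in H$ there is a unique $z=J_rx\in C$ with $rf(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_r$ is firmly nonexpansive and $F(J_r)=\mathrm{EP}(f)$. A point $w\in C$ lies in $\mathrm{EP}(f)$ if and only if $f(y,w)\le0$ for all $y\in C$.*

If $z=J_rx$, the definition gives $z=J_s(z+(s/r)(x-z))$. Hence

$$\|J_sx-J_rx\|\le\frac{|s-r|}{r}\|x-J_rx\|.\tag{2.1}$$

**Lemma 2.2** (see [14]). *Let $T:C\to C$ be a $\kappa$-strict pseudocontraction. Then $F(T)$ is closed and convex. If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $y\in F(T)$. For $\kappa\le\alpha\le1$, the mapping $S=\alpha I+(1-\alpha)T$ satisfies*

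$$\|Sx-Sy\|^2\le\|x-y\|^2-(\alpha-\kappa)(1-\alpha)\|(I-T)x-(I-T)y\|^2.$$

Thus $S_n=\alpha_nI+(1-\alpha_n)T_n$ is nonexpansive, and (1.2) reads $z_n=J_{r_n}x_n$, $x_{n+1}=S_nz_n$. The next lemma collects the part of the argument in [5] that holds for all positive $r_n$.

**Lemma 2.3.** *For every problem, the following hold.*

1. *$\|x_n-p\|$ is nonincreasing for $p\in\Omega$, and the sequences $\|x_n-z_n\|$ and $\|x_{n+1}-x_n\|$ are square summable.*
2. *$W\subset F(T)$, and $W\cap\Omega$ has at most one point.*
3. *If $n_j\to\infty$ and $\|x_{n_j}-z_{n_j}\|/r_{n_j}\to0$, then $\{x_{n_j}\}$ converges weakly to a point of $\Omega$.*

*Proof.* For $p\in\Omega$, Lemmas 2.1 and 2.2 give

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|x_n-z_n\|^2-\delta^2\|z_n-T_nz_n\|^2,$$

which proves (1).

By (1.1), $T_n\to T$ uniformly on bounded sets. So $T$ is a $\kappa$-strict pseudocontraction, $z_n-Tz_n\to0$, and $W\subset F(T)$. If $p,q\in W\cap\Omega$, then $\langle x_n,p-q\rangle$ converges by (1), and hence $p=q$.

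Finally, (A2) gives

$$r_nf(y,z_n)\le\langle y-z_n,z_n-x_n\rangle\quad\forall y\in C.\tag{2.2}$$

By (A4), each weak cluster point $w$ of the sequence in (3) satisfies $f(y,w)\le0$ for all $y\in C$. Thus $w\in W\cap\Omega$, and (2) completes the proof. □

A mapping $m$ is *monotone* if $\langle m(x)-m(y),x-y\rangle\ge0$ on its domain. No continuity is assumed.

**Lemma 2.4.** (1) *A monotone mapping $m$ on a nonempty subset of $H$, with $\|m\|\le\rho$, has a monotone extension $H\to H$ with the same bound.*

(2) *Let $m:H\to H$ be monotone. For each $x\in H$ there is a unique $y=G_mx$ such that*

$$\langle x-y-m(v),y-v\rangle\ge0\quad\forall v\in H.\tag{2.3}$$

*The mapping $G_m$ is firmly nonexpansive and $G_m(u+m(u))=u$ for all $u$. If $m':H\to H$ is also monotone, then $\|G_mx-G_{m'}x\|\le\sup_H\|m-m'\|$.*

*Proof.* We use three classical facts [15, Chapter 21]. A monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. A maximal monotone operator with bounded domain is onto. The resolvent of a maximal monotone operator is everywhere defined and firmly nonexpansive.

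For (1), apply the first two facts to $m^{-1}$, invert, and take a selection that extends $m$.

For (2), the resolvent of a maximal monotone extension of $m$ satisfies (2.3). Suppose that $y$ and $y'$ satisfy (2.3) for $m$ and $m'$, respectively. Taking $v=(y+y')/2$ and adding gives

$$\|y-y'\|^2\le\langle m'(v)-m(v),y-y'\rangle.$$

This proves both uniqueness and the estimate. When $x=u+m(u)$, the point $y=u$ satisfies (2.3). □

## 3. Weak Convergence Theorems

We first show that weak convergence along a subsequence extends across gaps in which the parameters have bounded sum. The number of steps in a gap is unrestricted.

**Lemma 3.1.** *Suppose that $n_1<n_2<\cdots$, that $x_{n_j}\rightharpoonup p\in\Omega$, and that $\sum_{n_j<n<n_{j+1}}r_n\le L$ for all $j$. Then $x_n\rightharpoonup p$.*

*Proof.* Translate so that $p=0$. For $y\in F(T)=\bigcap_nF(T_n)$, we have $\|x_{n+1}-y\|\le\|z_n-y\|$. The right side of (2.2) is at most $\frac12(\|x_n-y\|^2-\|z_n-y\|^2)$. Therefore

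$$r_nf(y,z_n)\le\langle x_{n+1}-x_n,y\rangle+\tfrac12\big(\|x_n\|^2-\|x_{n+1}\|^2\big),\tag{3.1}$$

where the last term is nonnegative.

Let $x_{i_k}\rightharpoonup w$. We must show that $w=0$, so we may assume that no $i_k$ belongs to $\{n_j\}$. Let $j_k$ be the first member of $\{n_j\}$ after $i_k$. For large $k$ we have $L_k:=\sum_{i_k\le n<j_k}r_n\le L$.

Divide $[0,L_k)$ into consecutive intervals of lengths $r_n$, $i_k\le n<j_k$. On the interval with index $n$, let $u_k$ pass affinely from $x_n$ to $x_{n+1}$, and let $v_k=z_n$. For $t\ge L_k$, put $u_k(t)=x_{j_k}$ and $v_k(t)=0$. Since $f(y,0)\le0$, (3.1) yields

$$\int_s^tf(y,v_k(\tau))\,d\tau\le\langle u_k(t)-u_k(s),y\rangle+\delta_k\qquad(0\le s\le t,\ y\in F(T)),\tag{3.2}$$

where $\delta_k=\frac12(\|x_{i_k}\|^2-\|x_{j_k}\|^2)\to0$.

First, we extract a limit curve. By (A4), the integrand in (3.2) is bounded below by a constant $-c_y$ independent of $k$. Hence $t\mapsto\langle u_k(t),y\rangle+c_yt$ is within $\delta_k$ of its running maximum, which is nondecreasing.

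The set $W\subset F(T)$ is separable, because it lies in the closed span of $\{x_n\}$. Apply Helly's selection theorem and a diagonal argument to a countable dense subset of $W$. Along a subsequence, $\langle u_k(t),y\rangle$ then converges for every $t\ge0$ and every $y\in W$.

For fixed $t$, every weak cluster point of $\{u_k(t)\}$ lies in $W$, since $x_{n+1}-x_n\to0$. The difference of two such points is orthogonal to $W$, so they coincide. Thus

$$u_k(t)\rightharpoonup u(t)\in W,\qquad u(0)=w,\qquad u(t)=0\ \text{ for }t\ge L.$$

Also $v_k(t)\rightharpoonup u(t)$, because $x_n-z_n\to0$ and $x_{j_k}\rightharpoonup0$. The function $u$ is bounded, separably valued, and weakly measurable, hence locally Bochner integrable.

Next, fix $h>0$ and put $\bar u(s)=h^{-1}\int_s^{s+h}u(t)\,dt$. This point lies in $F(T)$ and is the weak limit of the corresponding averages of $v_k$. By (3.2) and (A4),

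$$hf(y,\bar u(s))\le\langle u(s+h)-u(s),y\rangle\quad\forall y\in F(T).$$

Choose $y=\bar u(s)$. By (A1), for almost every $s$,

$$0\le\langle u(s+h)-u(s),\bar u(s)\rangle=\frac h2\,\frac d{ds}\|\bar u(s)\|^2.$$

So the Lipschitz function $\|\bar u\|^2$ is nondecreasing. It vanishes for $s\ge L$, and therefore everywhere. As $h$ is arbitrary, $u=0$ almost everywhere.

Lastly, take $y=w$ and $s=0$ in (3.2), and let $k\to\infty$. For almost every $t>0$ we get $\|w\|^2\le c_wt$. Hence $w=0$. □

**Theorem 3.2.** *If (R) holds, then for every problem and every $x_1\in C$ the sequences $\{x_n\}$ and $\{z_n\}$ converge weakly to the same point of $\Omega$.*

*Proof.* By (R), there are infinitely many indices $n_1<n_2<\cdots$ at which $r_n\ge c$, and the parameters between two consecutive ones have sum at most $L$. Lemma 2.3 gives $x_{n_j}\rightharpoonup p\in\Omega$. Now apply Lemma 3.1, and recall that $x_n-z_n\to0$. □

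For comparison, the classical conditions of [6] remain sufficient in two special cases.

**Corollary 3.3.** *The conclusion of Theorem 3.2 also holds in each of the following cases:*

1. *$\dim H<\infty$ and $\sum r_n^2=\infty$;*
2. *$f(x,y)=g(y)-g(x)$, with $g:C\to\mathbb R$ convex and lower semicontinuous, and $\sum r_n=\infty$.*

*Proof.* In case (1), Lemma 2.3(1) gives $\liminf\|x_n-z_n\|/r_n=0$. So a subsequence converges to some $p\in\Omega$, and $\|x_n-p\|$ is nonincreasing.

In case (2), translate so that $0\in\Omega$. Then (3.1) with $y=0$ gives $\sum r_n(g(z_n)-\min g)<\infty$. Split the indices into consecutive blocks, ending each block as soon as its parameters sum to at least $1$. In each block select the last index if its parameter is at least $1$, and otherwise an index minimizing $g(z_n)$.

Along the selected indices, $g(z_n)\to\min g$. By Lemma 2.3(2), this subsequence converges weakly to a point of $\Omega$. Lemma 3.1 applies with $L=4$. □

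We turn to families with prescribed variation. Under (1.3), $|\log(r_{n+1}/r_n)|=O(1/n)$. Hence for every $K\ge1$ there is $\Lambda_K\ge1$ with

$$\Lambda_K^{-1}\le r_m/r_n\le\Lambda_K\qquad(n\le m\le Kn).\tag{3.3}$$

**Theorem 3.4.** *Assume (1.3), let $\{\varepsilon_n\}\subset[0,1]$, and suppose that (S) holds. Then for every problem satisfying (1.4) and every $x_1\in C$, the sequences $\{x_n\}$ and $\{z_n\}$ converge weakly to the same point of $\Omega$.*

*Proof.* Put $d_n=\|x_{n+1}-x_n\|$ and $q_n=\|x_n-z_n\|$. Both sequences are square summable. By (1.3), (1.4), and (2.1), there is $K$ with

$$d_{n+1}\le\|z_{n+1}-z_n\|+K\varepsilon_n\le d_n+\frac Mnq_n+K\varepsilon_n.\tag{3.4}$$

First, we show that $d_n=O(r_n^2)$. Let

$$c=\min\{\tfrac14\inf_j jr_j^4,\ \Lambda_2^{-4}\},\qquad D=\lceil cr_n^{-4}\rceil,\qquad m=n-D.$$

For $n\ge4$ we have $D\le n/2$ and $D-1\le r_m^{-4}$. Hence (S), (3.3), and the Cauchy–Schwarz inequality give

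$$\sum_{m\le j<n}\varepsilon_j=O(r_n^2),\qquad\sum_{m\le j<n}\frac{q_j}j=O(n^{-1/2})=O(r_n^2).$$

Some $i\in[m,n)$ has $d_i=O(D^{-1/2})=O(r_n^2)$. Summing (3.4) from $i$ to $n-1$ proves the claim.

Next, let $\tau_n=n^{-1}+(\sum_{j\ge n}q_j^2)^{1/2}$, so that $\tau_n\to0$. The interval $[n,n+\tau_nr_n^{-2}]$ contains at least $\tau_nr_n^{-2}$ integers and lies in $[n,2n]$ for large $n$. It therefore contains an index $j(n)$ with $q_{j(n)}^2\le\tau_nr_n^2$. By (3.3) and the claim,

$$q_{j(n)}/r_{j(n)}\to0,\qquad\|x_{j(n)}-x_n\|=O(\tau_n)\to0.$$

Lemma 2.3(3) completes the proof. □

## 4. Nonconvergence Theorems

In the constructions of this section $C=H$, and $e_1,e_2$ are orthonormal vectors spanning a plane $E$. Define a linear operator $A$ and a bifunction $f$ by

$$Ae_1=e_2,\qquad Ae_2=-e_1,\qquad A|_{E^\perp}=0,\qquad f(x,y)=\langle Ax,y-x\rangle.$$

Then (A1)–(A4) hold, $\mathrm{EP}(f)=E^\perp$, and $J_r=(I+rA)^{-1}$. Our mappings $T_n$ will be nonexpansive, hence $\kappa$-strict pseudocontractions for every $\kappa$.

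If $\sum r_n^2<\infty$, the classical *rotation example* $T_n=I$, $x_1=e_1$ already fails. Indeed, $x_n\in E$ and $\|x_{n+1}\|^2=\|x_n\|^2/(1+r_n^2)$, so $\{x_n\}$ has no weak cluster point in $\Omega$.

It will be enough to construct approximate orbits. If $\tilde x_1=x_1$, nonexpansiveness gives

$$\sup_n\|x_n-\tilde x_n\|\le\sum_{n=1}^\infty\|\tilde x_{n+1}-S_nJ_{r_n}\tilde x_n\|.\tag{4.1}$$

**Theorem 4.1.** *Let $\{\alpha_n\}\subset[\kappa+\delta,1-\delta]$, and suppose that (R) fails. Then there are a problem in $\ell^2$, with linear nonexpansive $T_n$, and a point $x_1$ for which $\{x_n\}$ does not converge weakly to a point of $\Omega$. If $\sum r_n=\infty$, they can be chosen so that $\{x_n\}$ has no weak limit.*

*Proof.* By the rotation example, we may assume $\sum r_n=\infty$. Let $\{e_k\}$ be the standard basis. Put $\lambda_n=1-\alpha_n$ and $\theta_k=\eta2^{-k}$, where $\eta\in(0,1)$ will be small. The constants in this proof depend only on $\delta$.

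Since (R) fails, there are intervals on which the parameters are arbitrarily small and have arbitrarily large sum. Since every $r_n$ is positive, such intervals occur arbitrarily late. Shortening them, we choose $1<a_3<b_3<a_4<b_4<\cdots$ with

$$2\pi\le\theta_k\sum_{a_k\le n<b_k}r_n\le2\pi+\theta_k,\qquad\sum_{a_k\le n<b_k}r_n^2\le\theta_k^2,\qquad\chi_k:=\frac{\pi}{2\sum_{b_k\le n<a_{k+1}}\lambda_n}\le\theta_k.$$

Let $P$ be the orthogonal projection onto $e_2^\perp$, and set

$$\nu_k=\sqrt{1-\theta_k^2}\,e_2-\theta_ke_k,\qquad t_k=\theta_ke_2+\sqrt{1-\theta_k^2}\,e_k.$$

Define $Q_n$ as follows:

- for $n<a_3$, $Q_n=P$;
- for $a_k\le n<b_k$, $Q_n$ is the orthogonal projection onto $\nu_k^\perp$;
- for $b_k\le n<a_{k+1}$, $Q_n$ is $P$ followed by the rotation through $\chi_k$ from $e_k$ towards $e_{k+1}$.

On the last two intervals $Q_n$ is constant and $\|Q_n-P\|=O(\theta_k)$. So $\sum\|Q_{n+1}-Q_n\|<\infty$ and $Q_n\to P$.

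Starting from $\tilde x_1=e_3$, use the recursion $\tilde x_{n+1}=(\alpha_nI+\lambda_nQ_n)J_{r_n}\tilde x_n$, but reset $\tilde x_{a_k}=t_k$ and $\tilde x_{b_k}=e_k$. Then $\|\tilde x_n\|\le1$. We estimate the sizes of the resets.

First, consider $[a_k,b_k]$ before the reset at $b_k$. The orbit stays in the span of $e_1,t_k,\nu_k$. Write $Q=Q_{a_k}$, $\beta_n=\langle\tilde x_n,\nu_k\rangle$, and $y_n=Q\tilde x_n$. Since $\|J_r-I\|\le r$ and $\|J_r-I+rA\|\le r^2$,

$$|\beta_{n+1}|\le(1-\delta)(|\beta_n|+r_n),\qquad y_{n+1}=(I-r_nQA)y_n+O(r_n|\beta_n|+r_n^2).$$

As $\beta_{a_k}=0$, Young's convolution inequality gives $\sum\beta_n^2\le\theta_k^2/\delta^2$.

We have $QAt_k=-\theta_ke_1$ and $QAe_1=\theta_kt_k$. Thus, on the span of $t_k$ and $e_1$, the operator $I-r_nQA$ differs by $O(r_n^2)$ from the rotation through $\theta_kr_n$. Summing the errors gives

$$\tilde x_n=(\cos\phi_n)t_k+(\sin\phi_n)e_1+O(\theta_k),\qquad\phi_n=\theta_k\sum_{a_k\le j<n}r_j.$$

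So the orbit passes within $O(\theta_k)$ of $e_1$, and the reset at $b_k$ has size $O(\theta_k)$.

Next, on $[b_k,a_{k+1})$ the orbit lies in the span of $e_k$ and $e_{k+1}$, where $J_r=I$. Each step differs by $O(\lambda_n\chi_k^2)$ from the rotation through $\lambda_n\chi_k$. These angles sum to $\pi/2$, so the reset at $a_{k+1}$ also has size $O(\theta_k)$.

Lastly, put $T_n=DQ_n$, where $D$ fixes $e_1$ and $e_2$, and $De_k=(1-\mu_k)e_k$ for $k\ge3$. For each $k\ge3$, only finitely many of the vectors $Q_nJ_{r_n}\tilde x_n$ have a nonzero $k$th coordinate. We may therefore choose $\mu_k\in(0,1)$ so that $\sum_n\|(I-D)Q_nJ_{r_n}\tilde x_n\|\le\eta$.

Now (1.1) holds, $T=DP$, and $F(T)=\mathbb Re_1=\bigcap_nF(T_n)$. Hence $\Omega=\{0\}$. By (4.1), the true orbit from $e_3$ stays within $O(\eta)$ of $\{\tilde x_n\}$. For small $\eta$, the sequence $\langle x_n,e_1\rangle$ is above $2/3$ infinitely often and below $1/3$ infinitely often. □

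To prove that (S) is necessary, we use the permitted variation of the family to raise the speed of the orbit. A *launch after $n_0$* consists of an integer $N>n_0$, a number $V>0$, and a nonnegative sequence $\{v_n\}$ such that

$$v_n=v_1\ \ (n\le n_0),\qquad v_n=V\ \ (n\ge N),\qquad0\le v_{n+1}-v_n\le\varepsilon_n\ \ (n\ge1).$$

With $R=r_N$, its *cost* is

$$\omega=R+\frac VR+\frac{R^2}V+\sum_{n\le N}v_n^2+\sum_{N\le n\le N+11/V}|r_n-R|.\tag{4.2}$$

**Lemma 4.2.** *Assume (1.3) and $\sum r_n^2=\infty$, and let $\{\varepsilon_n\}\subset[0,1]$. If (S) fails, then after every $n_0$ there are launches of arbitrarily small cost.*

*Proof.* If $V\le1$ and $NV\ge11$, then (1.3) and (3.3) bound the last sum in (4.2) by $O(R/(NV^2))$. So it suffices to make the following quantities tend to zero:

$$R,\qquad V/R,\qquad R^2/V,\qquad\sum_{n\le N}v_n^2,\qquad1/(NV),\qquad R/(NV^2).\tag{4.3}$$

*Case 1: $\inf nr_n^4=0$.* Since $\sum r_n^2=\infty$, the inequality $r_n\ge n^{-2/3}$ holds infinitely often. If it holds for all large $n$, take $N\to\infty$ with $Nr_N^4\to0$. Otherwise take $N\to\infty$ such that it holds at $N$ and fails at $N+1$; then $r_N=O(N^{-2/3})$ by (3.3). In both cases $NR^4\to0$ and $NR\to\infty$.

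It follows that

$$V_-=\max\{R^2,\ N^{-1},\ (R/N)^{1/2}\},\qquad V_+=\min\{R,\ N^{-1/2}\}$$

satisfy $V_-/V_+\to0$. With $v_n\equiv V=(V_-V_+)^{1/2}$, all the quantities in (4.3) tend to zero.

*Case 2: $c=\inf nr_n^4>0$.* Along a sequence $m\to\infty$, with $\rho=r_m$, we have

$$K_m:=\rho^{-2}\sum_{m\le j\le m+\rho^{-4}}\varepsilon_j\to\infty.$$

Since $K_m\le2\rho^{-6}$, we have $\rho\to0$. Let $q=\lfloor\min\{K_m^{1/4},\rho^{-1/2}\}\rfloor$, so that $q\to\infty$. Divide the summation range into at most $q^3$ intervals, each with at most $3\rho^{-4}q^{-3}$ elements. One of them, say $I$, satisfies $\sum_I\varepsilon_j\ge q\rho^2$. Set

$$N=1+\max I,\qquad V=q\rho^2,\qquad v_n=V\,\frac{\sum_{j\in I,\,j<n}\varepsilon_j}{\sum_{j\in I}\varepsilon_j}.$$

This is a launch after $n_0$ once $m\ge n_0$.

Since $m\le N\le(2+1/c)m$, (3.3) shows that $R$ is comparable to $\rho$. Therefore $V/R=O(\rho^{1/2})$ and $R^2/V=O(1/q)$. Also $\sum_{n\le N}v_n^2\le|I|V^2\le3/q$ and $NV^2\ge cq^2$. Again all the quantities in (4.3) tend to zero. □

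**Theorem 4.3.** *Assume (1.3), let $\{\varepsilon_n\}\subset[0,1]$, and suppose that (S) fails. Then there are a problem satisfying (1.4), with $H$ separable and all $T_n$ firmly nonexpansive, and a point $x_1$ for which $\{x_n\}$ does not converge weakly to a point of $\Omega$. If $\sum r_n^2=\infty$, they can be chosen so that $\{x_n\}$ has no weak limit.*

*Proof.* By the rotation example, we may assume $\sum r_n^2=\infty$. Let $H=E\oplus L^2(\mathbb R)$ and $\lambda=1-\alpha$. Fix nonnegative smooth functions $\varphi,\psi$ of unit $L^2$ norm such that:

- $\varphi$ is even, nonincreasing on $[0,\infty)$, and supported in $[-\frac12,\frac12]$;
- $\psi$ is supported in $[-3,3]$, $\psi\le\frac12$, and $\psi(0)>0$.

Put

$$X(\sigma)=\varphi(\cdot-\sigma),\qquad g(\sigma)=\langle X(\sigma),X(0)\rangle,\qquad\xi(\sigma)=\langle X(\sigma),\psi\rangle.$$

As a convolution of symmetric decreasing functions, $g$ is even and nonincreasing on $[0,\infty)$. Also $g(\sigma)<1$ for $\sigma\ne0$, and $g(\sigma)=0$ for $|\sigma|\ge1$. Since $\|\varphi\|_{L^1}\le1$, we have $0\le\xi\le\frac12$. Moreover, $\xi(0)>0$ and $\xi(\sigma)=0$ for $|\sigma|\ge4$.

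Below, $\lesssim$ hides constants that depend only on $\varphi,\psi,\alpha$. The number $\eta\in(0,1)$ will be small.

*Step 1: a curve that returns to the direction $e_1$.* Start with $n_1=1$ and $\sigma_1=0$. Suppose that $n_k$, $\sigma_{n_k}$, and positive numbers $\mu_1,\dots,\mu_{k-1}$ have been defined. By Lemma 4.2, choose a launch $(N_k,V_k,\{v_{k,n}\})$ after $n_k$ whose cost satisfies

$$\omega_k\le\eta2^{-k}/n_k,\qquad\omega_k\|\xi'\|_\infty\le\mu_j\quad(j<k).\tag{4.4}$$

Define

$$R_k=r_{N_k},\qquad\theta_k=V_k/R_k,\qquad n_{k+1}=N_k+\lceil10/V_k\rceil,\qquad\mu_k=\omega_k/n_{k+1},$$

$$\sigma_{n+1}=\sigma_n+v_{k,n}\quad(n_k\le n<n_{k+1}),\qquad s_k=\sigma_{N_k}+5,\qquad I_k=[\sigma_{n_k},\sigma_{n_{k+1}}).$$

By (4.2), $V_k\le R_k\le\omega_k$ and $\theta_k\le\omega_k$. The intervals $I_k$ partition $[0,\infty)$, and $s_k$ is at distance at least $5$ from both ends of $I_k$.

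Let $w_k=\psi(\cdot-s_k)$, $h_k=\psi'(\cdot-s_k)$, and $\xi_k=\xi(\cdot-s_k)$. Then

$$\langle X(\sigma),w_k\rangle=\xi_k(\sigma),\qquad\langle X(\sigma),h_k\rangle=\xi_k'(\sigma),\qquad\langle w_k,h_k\rangle=0.\tag{4.5}$$

For $\sigma\in I_k$, define

$$\begin{aligned}Y(\sigma)&=X(\sigma)-\xi_k(\sigma)w_k,\\ u(\sigma)&=Y(\sigma)+\xi_k(\sigma)e_1+\theta_k\xi_k'(\sigma)e_2,\\ a(\sigma)&=-X'(\sigma)+\xi_k'(\sigma)w_k-\xi_k(\sigma)h_k,\\ b(\sigma)&=\xi_k(\sigma)(V_kh_k-R_ke_2).\end{aligned}$$

Near the ends of $I_k$ we have $u=X$, $a=-X'$, and $b=0$, so these functions are smooth on $[0,\infty)$. The norms of $u,u',u'',a,a'$ are $\lesssim1$, and those of $b,b'$ are $\lesssim R_k$ on $I_k$. Also $\|Y\|^2=1-\xi_k^2\ge\frac34$.

Since $Au=\xi_ke_2-\theta_k\xi_k'e_1$ and $R_k\theta_k=V_k$, direct substitution gives

$$V_ku'+V_ka+b+R_kAu=V_k\theta_k\xi_k''\,e_2\quad\text{on }I_k.\tag{4.6}$$

*Step 2: monotone mappings along the curve.* For $\sigma,\tau\in I_k$, (4.5) gives

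$$\langle a(\sigma),u(\tau)\rangle=-g'(\sigma-\tau)+\xi_k'(\sigma)\xi_k(\tau)-\xi_k(\sigma)\xi_k'(\tau),\qquad\langle b(\sigma),u(\tau)\rangle=0.\tag{4.7}$$

The first expression is antisymmetric in $(\sigma,\tau)$. The curve $u$ is injective on $I_k$, since $u(\sigma)$ determines $X(\sigma)$. Hence

$$\hat a_k(u(\sigma))=a(\sigma)+\mu_kY(\sigma),\qquad\hat b_k(u(\sigma))=b(\sigma)+\mu_kY(\sigma)\qquad(\sigma\in I_k)$$

define monotone mappings on $u(I_k)$. For each of them, the inner product in the definition of monotonicity equals $\mu_k\|Y(\sigma)-Y(\tau)\|^2$.

Now let $\sigma\in I_k$ and $\tau\in I_j$ with $j>k$. Comparing supports, we obtain

$$\begin{aligned}\langle a(\sigma),u(\sigma)-u(\tau)\rangle&=g'(\sigma-\tau)\ge0,\\ \langle b(\sigma),u(\sigma)-u(\tau)\rangle&=R_k\theta_j\xi_k(\sigma)\xi_j'(\tau),\\ \langle Y(\sigma),u(\sigma)-u(\tau)\rangle&=1-\xi_k(\sigma)^2-g(\sigma-\tau).\end{aligned}$$

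If $\xi_k(\sigma)=0$, the second quantity vanishes and the third is positive. If $\xi_k(\sigma)\ne0$, then $\tau-\sigma>1$, so the third is at least $\frac34$, while the second is at least $-\mu_k/2$ by (4.4). Thus $u(\sigma)\ne u(\tau)$, and both mappings remain monotone when we set

$$\hat a_k=\hat b_k=0\quad\text{on }\bigcup_{j>k}u(I_j).\tag{4.8}$$

By (4.7), we may also set $\hat b_k(0)=0$. The vectors $\hat a_k(u(\sigma))$, $\sigma\in I_k$, are bounded and orthogonal to $E$, and $\langle\hat a_k(u(\sigma)),u(\sigma)\rangle\ge3\mu_k/4$. We may therefore set $\hat a_k=0$ at all points within a sufficiently small distance of $E$, again preserving monotonicity.

By Lemma 2.4(1), extend both mappings monotonically to $H$, with

$$\sup_H\|\hat a_k\|\lesssim1,\qquad\sup_H\|\hat b_k\|\lesssim\omega_k.$$

*Step 3: the family $\{T_n\}$.* Put $u_n=u(\sigma_n)$. Each bounded interval meets the supports of only finitely many $Y(\sigma_n)$. So there is an operator $D$, zero on $E$ and given on $L^2(\mathbb R)$ by multiplication by a function with values in $(0,1]$, such that $\sum_n\|Du_n\|\le\eta$.

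For $1\le n\le\infty$, with $v_{k,\infty}=V_k$, define

$$m_n=\frac1\lambda\Big(D+\sum_{k=1}^\infty(v_{k,n}\hat a_k+\hat b_k)\Big),\qquad T_n=G_{m_n}.$$

The series converges uniformly, $m_n$ is monotone, and $m_n(0)=0$. By Lemma 2.4(2), $T_n$ is firmly nonexpansive and

$$\sup_{x\in H}\|T_{n+1}x-T_nx\|\lesssim\sum_k(v_{k,n+1}-v_{k,n})\le\varepsilon_n.$$

The last inequality holds because the $k$th term vanishes unless $n_k\le n<N_k$. The sum of the middle expression over $n$ is at most $\sum V_k<\infty$. Thus (1.1) and (1.4) hold. By the same lemma, $T_n\to T:=T_\infty$ uniformly.

We claim that $F(T_n)$ is the same for all $n\le\infty$. By (2.3), $x\in F(T_n)$ if and only if $\langle m_n(v),v-x\rangle\ge0$ for all $v$. Since $m_n-\lambda^{-1}D$ is monotone and vanishes at $0$, the choice $v=x/2$ gives $\langle Dx,x\rangle\le0$. So $F(T_n)\subset E$.

By monotonicity along lines, the fixed point condition is equivalent to

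$$\lim_{t\downarrow0}\langle m_n(x+th),h\rangle\ge0\quad\forall h\in H.$$

For $x\in E$ this limit does not depend on $n$, because each $\hat a_k$ vanishes near $x$ and the series converges uniformly. The claim follows. As $0\in\Omega$, we have constructed a problem satisfying (1.4).

*Step 4: the orbit.* For $n_k\le n<n_{k+1}$, let $c_n=v_{k,n}a(\sigma_n)+b(\sigma_n)$. By (4.8),

$$\lambda m_n(u_n)-c_n=Du_n+(1+v_{k,n})\mu_kY(\sigma_n)+\sum_{j>k}(v_{j,n}\hat a_j+\hat b_j)(u_n).$$

The term with index $j$ occurs only when $n<n_j$. Hence (4.4) gives

$$\sum_n\|\lambda m_n(u_n)-c_n\|\lesssim\eta+\sum_kn_{k+1}\mu_k+\sum_jn_j\omega_j\lesssim\eta.\tag{4.9}$$

Set $\tilde z_n=u_n+m_n(u_n)$ and $\tilde x_n=(I+r_nA)\tilde z_n$. Then $J_{r_n}\tilde x_n=\tilde z_n$ and $T_n\tilde z_n=u_n$, so $S_n\tilde z_n=\tilde z_n-\lambda m_n(u_n)$. By (4.9) and $r_n\le1$,

$$\sum_n\|\tilde x_{n+1}-S_nJ_{r_n}\tilde x_n\|\lesssim\eta+\sum_n\Delta_n,$$

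where

$$\Delta_n=\|u_{n+1}-u_n+c_n+r_{n+1}Au_{n+1}\|+\|c_{n+1}-c_n\|+r_n\|Ac_n\|.$$

For $n_k\le n\le N_k$ we have $u_n=X(\sigma_n)$ and $c_n=-v_{k,n}X'(\sigma_n)$, and $A$ annihilates both. Taylor's formula gives

$$\Delta_n\lesssim v_{k,n}^2+v_{k,n+1}-v_{k,n}\qquad(n_k\le n<N_k).$$

By (4.2), these terms have sum $\lesssim\omega_k$.

For $N_k\le n<n_{k+1}$, Taylor's formula and (4.6) give

$$\Delta_n\lesssim V_k\theta_k+V_kR_k+R_k^2+|r_n-R_k|+|r_{n+1}-R_k|,$$

except that at $n=n_{k+1}-1$ we add $\|c_n\|+\|c_{n+1}\|\lesssim\omega_k+\omega_{k+1}$. There are at most $11/V_k$ such indices. By (4.2), these terms have sum $\lesssim\omega_k+\omega_{k+1}$.

Therefore $\sum\Delta_n\lesssim\eta$. Take $x_1=\tilde x_1$. By (4.1), $\|z_n-\tilde z_n\|\le\|x_n-\tilde x_n\|\lesssim\eta$. Since $\|c_n\|\lesssim\eta$, (4.9) also gives $\|\tilde z_n-u_n\|\lesssim\eta$. Thus

$$\sup_n\|z_n-u_n\|\lesssim\eta.$$

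Lastly, $\langle u_{n_k},e_1\rangle=0$ for every $k$. On the other hand, for every $k$ some $\sigma_n$ lies within $V_k$ of $s_k$, and along these indices $\langle u_n,e_1\rangle\to\xi(0)>0$. For small $\eta$, the sequence $\langle z_n,e_1\rangle$ therefore does not converge. Since $x_n-z_n\to0$, the sequence $\{x_n\}$ has no weak limit. □

**Corollary 4.4.** *Let $\alpha_n\equiv\alpha\in(\kappa,1)$ and $r_n=n^{-\gamma}$ with $\gamma\ge0$. For each class below, (1.2) converges weakly to a point of $\Omega$, for every problem in the class and every $x_1$, exactly in the stated range.*

| Class of problems | Range |
|---|---|
| All problems | $\gamma=0$ |
| (1.4) holds with $\varepsilon_n=n^{-\beta}$, for a given $\beta\ge0$ | $\gamma\le\min\{\beta/6,\,1/4\}$ |
| (1.4) holds with some nonincreasing summable $\{\varepsilon_n\}$ | $\gamma\le1/6$ |
| $\dim H<\infty$ | $\gamma\le1/2$ |
| $f(x,y)=g(y)-g(x)$ | $\gamma\le1$ |

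*Proof.* The first row follows from Theorems 3.2 and 4.1.

For the second row, the first half of (S) means $\gamma\le1/4$. In that range the expression in the second half is comparable to $n^{6\gamma-\beta}$. Now apply Theorems 3.4 and 4.3.

A nonincreasing summable sequence is $O(1/n)$, which gives sufficiency in the third row. If $\gamma>1/6$, the second row with $1<\beta<6\gamma$ gives a counterexample.

Sufficiency in the last two rows is Corollary 3.3. Necessity follows, respectively, from the rotation example in $H=E$ and from the example $C=H=\mathbb R$, $T_n=I$, $g(x)=x^2/2$, in which $x_{n+1}=x_n/(1+r_n)$. □
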